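# The Price of Breaking Symmetry with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivariant network can break the self-symmetries of its input when it is given a random auxiliary input. Lawrence et al. (2025) showed that a structured positional encoding (SymPE) and plain Gaussian noise are equally expressive for this purpose, and left the tradeoff between them open. We determine how sensitive to Gaussian noise a network has to be. Suppose the input has self-symmetry group $G\le S_n$ and each node receives $d\ge3$ noise channels. Up to absolute constants, the least Lipschitz constant that represents every bounded equivariant distribution with error $\delta$ is

$$\frac1\delta\Big(\sum_{j\ge0}e^{2j}\max_{A\subseteq[n]}\big(\log|G[A]|-jd|A|\big)\Big)^{1/2},$$

where $G[A]$ is the subgroup supported on $A$. The formula holds for every permutation group, and it fails for $d\le2$. For $n$ identical nodes and three channels it gives $\Theta(n^{5/6}/\delta)$, whereas SymPE needs only $O(n^{1/3})$ and makes no error.

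## 1 Introduction

Sets, graphs and molecules often contain indistinguishable parts that a model must treat differently. For example, consider assigning $n$ identical atoms to $n$ distinct sites. A permutation-equivariant function cannot do this, because it gives identical atoms identical outputs (Smidt et al., 2021).

Randomness removes the obstruction. Lawrence et al. (2025) prove that every equivariant conditional distribution can be obtained by passing a random group element to an equivariant function, and they implement this as a positional encoding, SymPE. They also prove that Gaussian noise is just as expressive. They conjecture that the lower entropy of SymPE makes learning easier, and list the tradeoff between the two methods as future work.

These representations are only guaranteed to be measurable. A continuous network must pass through invalid assignments as its noise varies. To make such failures rare, it has to switch quickly from one assignment to the next. This leads to our question: *How sensitive to its noise must an equivariant network be in order to break the symmetries of a given input?*

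**Contributions** We answer this question up to absolute constants, simultaneously for all permutation groups, all $d\ge3$ and all small errors (Section 3). The upper bound selects a pose stably by combining many small tests, which we find in an arbitrary permutation group (Section 4). The matching lower bound applies to every architecture (Section 5). The entropy of the inversion kernel is the first term of the answer, and the other terms can be polynomially larger.

## 2 Background

**Preliminaries** Logarithms are natural. The symbols $\lesssim$, $\asymp$, $O(\cdot)$ and $C$ involve only absolute constants. The group $S_n$ permutes the rows of $\mathbb R^{n\times d}$, which carries the Frobenius norm. We write $Z$ for a standard Gaussian in this space and $\epsilon\sim\mathrm{Unif}(0,1)$ for independent noise. For $G\le S_n$, the subgroup $G[A]$ consists of the elements that fix every node outside $A$.

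**Noise injection** Let inputs range over a countable set on which $S_n$ acts, such as the graphs on $n$ nodes. If $\mathbb P(Y|X)$ is equivariant, then $\mathbb P(Y|X=x)$ is invariant under the stabilizer $G=G_x$. The inversion kernel is uniform on a coset of $G$, so its entropy is $\log|G|$.

A jointly equivariant model $f(x,z,\epsilon)$ is $G_x$-equivariant in $z$. Conversely, $G_x$-equivariant models $f_x$ at orbit representatives extend by $f(hx,z,\epsilon)=hf_x(h^{-1}z,\epsilon)$. We may therefore fix $x$ and work with $G$ alone.

**Definition 2.1** (Sensitivity). A *target* is a $G$-invariant distribution on the unit ball of a finite-dimensional normed space on which $G$ acts by linear isometries. A *model* is a measurable map into that space with $f(gz,\epsilon)=gf(z,\epsilon)$. Its *error* is the 1-Wasserstein distance from the law of $f(Z,\epsilon)$ to the target. Let $L(G,d,\delta)$ be the infimum of all $L$ such that every target has a model of error at most $\delta$ that is $L$-Lipschitz in $z$ for each $\epsilon$.

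The dependence on $\epsilon$ is unrestricted, so a non-equivariant model could ignore $Z$. Thus $L(G,d,\delta)$ measures only the cost of breaking symmetry.

## 3 Sensitivity of noise injection

The answer depends on how much symmetry is concentrated on how few nodes.

**Definition 3.1** (Entropy profile). For $s\ge0$, let

$$\Psi_s(G)=\max_{A\subseteq[n]}\big(\log|G[A]|-s|A|\big),\qquad \Phi_d(G)=\sum_{j\ge0}e^{2j}\,\Psi_{jd}(G).$$

Note that $\Psi_0(G)=\log|G|$, and that $\Psi_s(G)=0$ for $s\ge\log n$.

**Example 3.2.** Take $m\ge2$ copies of a connected $k$-node graph with no self-symmetry. Then $G\cong S_m$ and $\Psi_s(G)=(\log m!-skm)_+$. Since

$$\sum_{j\ge0}e^{2j}(x-j)_+\asymp e^{2x}-1\qquad(x\ge0),\tag{1}$$

we get $\Phi_d(G)\asymp mkd\,\big((m!)^{2/(mkd)}-1\big)$.

**Theorem 3.3.** For every nontrivial $G\le S_n$, every $d\ge3$ and every $0<\delta\le1/40$,

$$L(G,d,\delta)\asymp\frac{\sqrt{\Phi_d(G)}}{\delta}.$$

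The theorem follows from Proposition 4.2, Theorem 4.3 and Proposition 5.1 below. The table lists some special cases.

| Input | Channels | Order of $\delta\, L(G,d,\delta)$ |
|---|---|---|
| $n$ identical nodes | $3\le d\le\log n$ | $\sqrt{nd}\;n^{1/d}$ |
| Example 3.2, $3k\le\log m$ | $d=3$ | $\sqrt{mk}\;m^{1/(3k)}$ |
| Example 3.2, $3k\ge\log m$ | $d=3$ | $\sqrt{m\log m}$ |
| Solvable stabilizer | $d\ge3$ | $\sqrt{\log\lvert G\rvert}$ |
| Any input | $d\ge\max(3,\log n)$ | $\sqrt{\log\lvert G\rvert}$ |

The fourth row uses the bound $24^{(a-1)/3}$ on the order of a solvable subgroup of $S_a$ (Dixon, 1967). It covers the lattice groups in the Ising experiments of Lawrence et al. The second and third rows show that two inputs with isomorphic stabilizers, and hence equal entropy, can have polynomially different costs.

**Comparison with SymPE** SymPE passes $\tilde gv$ to the network for a fixed $v$. Give it the same width $d$ and the same energy, $\|v\|^2\le nd$. Greedy packing provides $n$ rows in the ball of radius $\sqrt d$ at mutual distance at least $\sigma=\sqrt d\,n^{-1/d}$. If $y(\epsilon)$ has the target law, then

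$$f(z,\epsilon)=\sum_{g\in G}\big(1-2\|z-gv\|/\sigma\big)_+\,g\,y(\epsilon)$$

is equivariant and has exactly the target law at every $z=\tilde gv$ with $\tilde g\in G$. Its Lipschitz constant is $O(n^{1/d}/\sqrt d)$. For identical nodes and $3\le d\le\log n$, Gaussian noise therefore costs at least a factor $\Omega(d\sqrt n/\delta)$ more.

## 4 Method: Selecting a pose with tests

We want to select one of the poses $gZ$ in a way that rarely changes when $Z$ is perturbed. The idea is to describe some features of $Z$ just precisely enough to rule out the other poses.

**Definition 4.1** (Tests). A *test* consists of a nonempty inverse-closed set $\mathcal S\subseteq S_n\setminus\{1\}$ and a linear map $T:\mathbb R^{n\times d}\to\mathbb R^t$ with rows of norm at most one. Its *radius* and *price* are

$$r(z)=\min_{g\in\mathcal S}\|T(gz-z)\|_\infty\qquad\text{and}\qquad t\cdot\mathbb E\,r(Z)^{-2}.$$

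For $H'\le H$, let $\operatorname{cost}(H\to H')$ be the infimum of the total price of a finite family of tests whose sets cover $H\setminus H'$.

**Proposition 4.2.** If $\operatorname{cost}(G\to1)\le R^2$ with $R\ge1$, then $L(G,d,\delta)\lesssim R/\delta$ for $0<\delta\le1$. The model is also within $\delta$ of the target in total variation.

The proof, in Appendix A.1, adapts the spherical cubes of Kindler et al. (2008). The main work is to find cheap tests.

**Theorem 4.3.** For every $G\le S_n$ and $d\ge3$, we have $\operatorname{cost}(G\to1)\lesssim\Phi_d(G)$.

The proof, in Appendix B, descends through subgroups of $G$. A primitive action costs no more than its entropy, up to a constant, unless it is a large alternating or symmetric group. When such a group permutes small blocks, we identify each block from a well-chosen subset of its nodes and charge the price to a decrease in $\Phi_d$. This gives the bound $O(\Phi_d(G)+dn)$. A second induction removes the term $dn$.

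## 5 Limits of noise injection

The hard target assigns one-hot identifiers to the nodes. It is the uniform distribution on the permutation matrices of $G$, with the maximum-entry norm.

**Proposition 5.1.** Let $G\ne1$, $d\ge1$ and $0<\delta\le1/40$. Every $L$-Lipschitz model with error at most $\delta$ for this target has $L\gtrsim\sqrt{\Phi_d(G)}/\delta$.

The proof is in Appendix A.2. Intuitively, the nodes of $A$ must supply $\log|G[A]|$ nats about the pose. Reading $w$ nats from $d$ Gaussian channels costs squared sensitivity of order $d(e^{2w/d}-1)$.

The hypothesis $d\ge3$ in Theorem 3.3 cannot be dropped, as we show in Appendix A.3.

**Proposition 5.2.** Let $G$ be generated by $m\ge2$ disjoint transpositions, and let $d\le2$ and $0<\delta\le1/40$. Then $\Phi_d(G)=m\log2$, but $L(G,d,\delta)\gtrsim\sqrt{m\log m}/\delta$.

## 6 Related work

Random node features were shown to increase expressivity by Sato et al. (2021) and Abboud et al. (2021). Nerem et al. (2026) study their power across graph sizes. Xie and Smidt (2024) minimize the size of symmetry breaking sets, and Dym et al. (2024) prove obstructions to continuous canonicalization. Our theorem is a quantitative form of the noise injection result of Lawrence et al. (2025).

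The closest quantitative results concern Lipschitz generators of disconnected distributions (Tanielian et al., 2020; Salmona et al., 2022; Issenhuth et al., 2023). For $M$ equally likely modes, Gaussian isoperimetry gives a lower bound of order $\sqrt{\log M}$, which corresponds to our term $j=0$. Issenhuth et al. identify optimal generators when the latent dimension is at least $M-1$, using the multi-bubble theorem of Milman and Neeman (2022). In our setting there can be $n!$ modes in dimension $3n$, and the generator must be equivariant.

Our cosine densities and our use of correlated sampling come from Kindler et al. (2008), building on Raz (2008) and Holenstein (2007). Braverman and Minzer (2021) study permutation-symmetric tiles for the integer lattice, whereas our cells are permuted by the group. The smoothing argument follows Ledoux (1994) and Neeman (2014). The maximizers in Definition 3.1 give the principal partition of a polymatroid (Fujishige, 1980). Proposition 5.2 uses the mechanism behind Hardy inequalities for antisymmetric functions (see Frank et al., 2024). Appendix B uses Jordan's classical commutator argument, and a potential in the spirit of Zemlyachenko's valence reduction (see Babai, 1981).

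## 7 Conclusion

We have determined the sensitivity needed to break any permutation symmetry with at least three Gaussian channels per node. With logarithmically many channels it is governed by the entropy of the inversion kernel. With fewer, it depends on where that entropy is concentrated.

Our results concern representation, so they do not settle whether low entropy speeds up training. The lower bound is specific to Gaussian noise, and we do not claim that the optimal models can be evaluated efficiently. A formula for all groups with one or two channels remains open.

## A Proofs of the analytic results

Let $Z'$ be an independent copy of $Z$. For $0<\theta\le\pi/2$, put $Z_\theta=Z\cos\theta+Z'\sin\theta$ and $P_\theta u(z)=\mathbb E\,u(z\cos\theta+Z'\sin\theta)$. The velocity $\dot Z_\theta$ is standard Gaussian and independent of $Z_\theta$. Hence, for Lipschitz $u$,

$$\mathbb E|P_\theta u-u|\le\theta\,\mathbb E\|\nabla u\|.\tag{2}$$

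If $0\le u\le1$, differentiating the Gaussian density gives $\|\nabla P_\theta u\|\le\cot\theta\le1/\theta$.

Suppose the functions $u_g(z)=u_1(g^{-1}z)$ are nonnegative and sum to at most one. Their *rounding* is

$$v_g=\min\big(1,(4P_\theta u_g-2)_+\big).$$

Then $v_g(z)=v_1(g^{-1}z)$, and each $v_g$ is $(4/\theta)$-Lipschitz. At most one $v_g$ is positive at any point, and $v_g=1$ wherever $P_\theta u_g\ge3/4$.

### A.1 Proof of Proposition 4.2

Fix tests that cover $G\setminus\{1\}$ and have total price at most $2R^2$. All radii are positive on a $G$-invariant set of full measure, on which we work.

*Densities.* Let $a(x)=\cos(\pi x/2)$ on $[-1,1]$ and $a=0$ elsewhere. The function $a_{c,s}(x)=s^{-1/2}a((x-c)/s)$ is a unit vector in $L^2(\mathbb R)$. Its derivatives in $c$ and $s$ have norm at most $3/s$.

Let $q_z$ be the product density with one factor $a_{c,s}^2$ for each row of each test, where $c$ is the corresponding entry of $Tz$ and $s=r(z)/2$.

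For $g\ne1$, take a test containing $g$, and hence $g^{-1}$. Both $r(z)$ and $r(gz)$ are at most $\|Tgz-Tz\|_\infty$. In a coordinate attaining this norm, the factors of $q_z$ and $q_{gz}$ are positive on disjoint intervals. Thus $q_zq_{gz}=0$.

The squared speed of a tensor product of real unit vectors is the sum of their squared speeds. Each $c$ and $s$ is 1-Lipschitz in $z$, so

$$\mathbb E\Big\|\frac{d}{d\theta}\sqrt{q_{Z_\theta}}\Big\|_2^2\lesssim\sum_{\text{tests}}t\,\mathbb E\,r(Z)^{-2}\le2R^2.$$

Almost surely no radius vanishes along the path, since $r(Z_\theta)$ is Lipschitz in $\theta$ and its reciprocal is integrable. Total variation is at most the $L^2$ distance between square roots. Therefore $\mathbb E\,\mathrm{TV}(q_Z,q_{Z_\theta})\lesssim\theta R$.

*Selecting a pose.* Let $U_z^g$ be the region under the graph of $q_{g^{-1}z}$. For fixed $z$, these $|G|$ regions are disjoint and have volume one. Run a unit-rate space-time Poisson process. Set $\pi(z)=g$ if the first point to land in $\bigcup_hU_z^h$ lands in $U_z^g$. Since $U_{hz}^{hg}=U_z^g$, we have $\pi(hz)=h\pi(z)$.

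Given $z$ and $z'$, let $\tau$ be the average over $g$ of $\mathrm{TV}(q_{g^{-1}z},q_{g^{-1}z'})$. The first point in $\bigcup_g(U_z^g\cup U_{z'}^g)$ lies in $\bigcup_g(U_z^g\cap U_{z'}^g)$ with probability at least $(1-\tau)/(1+\tau)\ge1-2\tau$. In that case $\pi(z)=\pi(z')$. The law of $(Z,Z_\theta)$ is $G$-invariant, so for given $\theta$ some realization of the process satisfies

$$\mathbb P\big(\pi(Z)\ne\pi(Z_\theta)\big)\lesssim\theta R.$$

*The model.* Let $v_g$ be the rounding of $u_g=\mathbf 1\{\pi=g\}$. By Markov's inequality, some $v_g(Z)$ equals one except with probability $O(\theta R)$. Let $y(\epsilon)$ have the target law, and put

$$f(z,\epsilon)=\sum_gv_g(z)\,g\,y(\epsilon).$$

This model is equivariant and $(8/\theta)$-Lipschitz, and it takes values in the unit ball. Conditional on any $Z$ with some $v_g(Z)=1$, it has exactly the target law. Take $\theta=\delta/(CR)$. ∎

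### A.2 Proof of Proposition 5.1

*Smoothing.* Write $\Pi_g$ for the matrix of $g$. By Markov's inequality, we can fix $\epsilon$ so that $f(Z,\epsilon)$ is within $1/4$ of some $\Pi_g$ except with probability at most $4\delta$. Put

$$u_g=\min\big(1,(2-4\|f-\Pi_g\|)_+\big).$$

At most one $u_g$ is positive at any point. Outside the exceptional event they all lie in $\{0,1\}$, so their gradients vanish almost everywhere there. Hence $\sum_g\mathbb E\|\nabla u_g\|\le16\delta L$, and (2) gives

$$\mathbb E\sum_g|P_\theta u_g-u_g|\le16\delta L\theta.$$

At $\theta=\pi/2$, each $P_\theta u_g$ is a constant of size at most $1/2$. The left side is then at least $0.45$, so $16\delta L\ge1/4$.

We may therefore take $\theta=1/(160\delta L)$. With probability at least $1-0.1-0.4$, some $P_\theta u_g$ is at least $3/4$. The rounding $v=v_1$ thus satisfies

$$\operatorname{Lip}(v)\lesssim\delta L,\qquad v(z)v(gz)=0\ \ (g\ne1),\qquad\mathbb P(v=1)\ge\frac1{2|G|}.\tag{3}$$

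Put $J_i=\mathbb E\|\nabla_iv\|^2/\mathbb Ev^2$, where $\nabla_i$ is the gradient in row $i$. Since $\mathbb P(v>0)\le1/|G|$, we have $\sum_iJ_i\lesssim(\delta L)^2$.

*Entropy.* We use two standard facts (Bakry et al., 2014, Chapter 5). Under a product measure, $\operatorname{Ent}(h^2)$ is at most the sum of the expected entropies in the individual factors. Under $N(0,I/a)$, we have $\operatorname{Ent}(h^2)\le(2/a)\mathbb E\|\nabla h\|^2$.

Apply the second fact to $h$ times the square root of the density of $N(0,I)$ with respect to $N(0,I/a)$, and integrate by parts. Under the standard Gaussian on $\mathbb R^d$, this gives

$$\operatorname{Ent}(h^2)\le\frac2a\mathbb E\|\nabla h\|^2+\frac d2(\log a)\,\mathbb Eh^2+\Big(1-\frac1a\Big)\mathbb E\Big[h^2\Big(\frac{\|x\|^2}2-d\Big)\Big].\tag{4}$$

Let $A$ be $G$-invariant. Conditional on the rows outside $A$, the event $v>0$ has probability at most $1/|G[A]|$. By Jensen's inequality, the expected conditional entropy of $v^2$ is at least $\log|G[A]|\cdot\mathbb Ev^2$. Invariance of $A$ and (3) also give

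$$\mathbb E\Big[v^2\sum_{i\in A}\|Z_i\|^2\Big]\le\frac{d|A|}{|G|}\le2d|A|\,\mathbb Ev^2.$$

Split the conditional entropy over the rows of $A$, and use (4) in row $i$ with $a=1+J_i/d$. Writing $x_i=\frac12\log(1+J_i/d)$, we obtain

$$\log|G[A]|\le d\sum_{i\in A}(x_i+3).$$

The maximum defining $\Psi_s(G)$ is attained on an invariant set (Appendix B.1). Hence $\Psi_{jd}(G)\le d\sum_i(x_i+3-j)_+$. By (1), the terms of $\Phi_d(G)$ with $j\ge3$ sum to $O(\sum_iJ_i)$.

The other three terms are $O(\log|G|)$, and $\log|G|\le\operatorname{Ent}(v^2)/\mathbb Ev^2\le2\sum_iJ_i$. Thus $\Phi_d(G)\lesssim(\delta L)^2$. ∎

### A.3 Proof of Proposition 5.2

Since $|G[A]|\le2^{|A|/2}$, only the term $j=0$ of $\Phi_d(G)$ is nonzero. A model can ignore a channel, so assume $d=2$. By Proposition 5.1, we may also assume that $m$ is large.

Take $v$ from (3) and put $\psi(z)=\sum_g\operatorname{sgn}(g)v(g^{-1}z)$. Then $\|\nabla\psi\|\lesssim\delta L$, and $|\psi|=1$ with probability at least $1/2$.

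Let $w_i\in\mathbb R^2$ be the difference of the two rows in the $i$th pair, divided by $\sqrt2$. The function $\psi$ is odd in each $w_i$. Wirtinger's inequality on the circles $\|w_i\|=\text{const}$ gives

$$\mathbb E\|\nabla\psi\|^2\ge\mathbb E\Big[\psi^2\sum_i\|w_i\|^{-2}\Big].$$

The $w_i$ are independent, and $\mathbb P(\|w_i\|^{-2}>y)\asymp1/y$ for $y\ge1$. So $\sum_i\min(\|w_i\|^{-2},m)$ has mean of order $m\log m$ and variance $O(m^2)$. It is therefore $\Omega(m\log m)$ with probability at least $3/4$. Hence $(\delta L)^2\gtrsim m\log m$. ∎

## B Proof of Theorem 4.3

### B.1 Basic rules

Throughout, $d\ge3$. We write $H_B$ for a setwise stabilizer, $H_{(S)}$ for a pointwise stabilizer, and $H^X$ for the group induced on an invariant set $X$. Put

$$\rho_H(S)=\log[H:H_{(S)}].$$

This function is increasing in $S$ and in $H$. It is submodular because $H_{(S)}H_{(T)}\subseteq H_{(S\cap T)}$.

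The minimizers of a submodular function are closed under union. There is thus a largest one, and it is invariant under every permutation that preserves the function. In particular, $\Psi_s(H)$ has a largest maximizing set $\operatorname{core}_s(H)$, which is invariant under the normalizer of $H$. Both $\Psi_s$ and $\Phi_d$ are increasing in $H$.

We use three rules without further comment.

1. Costs are subadditive along a chain of subgroups.
2. If $M\le H$, then $\operatorname{cost}(M\to M\cap H')\le\operatorname{cost}(H\to H')$.
3. If $H$ induces $P$ on a family of disjoint nonempty sets, and $H'$ is the preimage of $P'\le P$, then $\operatorname{cost}(H\to H')\le\operatorname{cost}(P\to P')$.

The first two are immediate. For the third, apply the tests for $P$ to the normalized sums $|B|^{-1/2}\sum_{i\in B}Z_i$, which are independent standard Gaussians.

Integrating the tail shows that, for $t\ge3$,

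$$\mathbb P(r\le x)\le(bx)^t\ \text{ for all }x>0\quad\Longrightarrow\quad\mathbb E\,r^{-2}\le3b^2.\tag{5}$$

A *block* of $H$ is a nonempty set $B$ such that every $gB$ either equals $B$ or is disjoint from it. A block may meet several orbits.

**Lemma B.1** (Identifying a block). If $B$ is a block, $S\subseteq B$, and $t$ is an integer with $3\le t\le d|S|$, then $\operatorname{cost}(H\to H_B)\le3t\,e^{2\rho_H(S)/t}$.

*Proof.* Take $\mathcal S=H\setminus H_B$, and let $T$ read $t$ entries in the rows of $S$. The elements $g^{-1}$ have at most $e^{\rho_H(S)}$ restrictions to $S$, and each moves $S$ off itself. Thus $\mathbb P(r\le x)\le e^{\rho_H(S)}x^t$, and (5) applies. ∎

In particular, for nonempty $S\subseteq B$,

$$\rho_H(S)\le s|S|\quad\Longrightarrow\quad\operatorname{cost}(H\to H_B)\le3d|S|\,e^{2s/d}.\tag{6}$$

If $B$ has at most $m$ translates, rule 3 lets us treat it as a single point. This gives

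$$\operatorname{cost}(H\to H_B)\le3d\,m^{2/3},\qquad\text{and}\qquad\operatorname{cost}(H\to H_B)\lesssim\log m\ \text{ if }m\le e^d.\tag{7}$$

### B.2 Primitive groups

Fix a large absolute constant $m_0$. Call a group of degree $m$ a *giant* if it contains $A_m$ and $m>\max(m_0,e^d)$.

We use two published results about a primitive group $P$ of degree $m$.

- If $P$ does not contain $A_m$, then $|P|\le4^m$ (Praeger and Saxl, 1980).
- Every nonidentity element moves at least $m/3$ points, unless $A_a^b\le P\le S_a\wr S_b$ in the product action on $b$-tuples of $\ell$-subsets of $[a]$, with $1\le\ell<a/2$ (Burness and Guralnick, 2022, Corollary 2 and Remark 2, extending Liebeck and Saxl, 1991).

The second result relies on the classification of finite simple groups.

**Lemma B.2.** If $P$ is primitive of degree $m\ge2$ and is not a giant, then $\operatorname{cost}(P\to1)\lesssim\log|P|\lesssim dm$.

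*Proof.* If $P\supseteq A_m$, fix the points one at a time. Each costs $O(\log m)$, by (7) if $m\le e^d$ and by Lemma B.1 with $t=3$ if $m\le m_0$. So assume $P\not\supseteq A_m$. We claim that

$$\sum_{g\ne1}|P|^{-24|\operatorname{supp}g|/m}\le\frac14.\tag{8}$$

Elements that move at least $m/3$ points contribute at most $|P|^{-7}$. In the exceptional action, these include all elements with nontrivial image in $S_b$.

Now take $(g_1,\dots,g_b)\in S_a^b$ with $\sigma=\max_j|\operatorname{supp}g_j|\ge2$. A permutation with support size $\sigma$ moves a random $\ell$-subset with probability at least $\frac\sigma a\cdot\frac{a-\ell}{a-1}\ge\frac\sigma{2a}$. There are at most $a^{2\sigma b}$ tuples with a given $\sigma$, and $|P|\ge(a!/2)^b\ge a^{ab/3}$. These tuples contribute at most $\sum_{\sigma\ge2}a^{-2\sigma b}\le1/72$, which proves (8).

Put $\eta=4^{-24}$ and $p=48\log|P|/m$. There is a set $S$ with $|S|\lesssim\log|P|$ and

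$$\sum_{g\ne1}\eta^{k_g}<1,\qquad k_g=|S\cap\operatorname{supp}g|.$$

Indeed, if $p\ge1$, take all points and use (8) with $|P|\le4^m$. Otherwise include each point independently with probability $p$. Then $\mathbb E\sum_{g\ne1}2^{-k_g}\le1/4$ by (8), and we apply Markov's inequality to this sum and to $|S|$. In particular, every $k_g$ is positive.

Use one test, which reads three entries in each row of $S$. The edges $\{i,g^{-1}i\}$ with $i\in S\cap\operatorname{supp}g$ contain disjoint paths with at least $\lceil k_g/2\rceil$ edges in total. Exposing the rows along these paths gives, for $x\le\eta$,

$$\mathbb P(r\le x)\le\sum_{g\ne1}x^{3\lceil k_g/2\rceil}\le(x/\eta)^3.$$

The final bound is trivial for $x>\eta$. By (5), the price is $O(|S|)$. ∎

### B.3 Reduced groups

An orbit is *narrow* if it has a system of $m$ blocks, each of size at most $m^{0.8}$, on which the group induces a giant. A group is *reduced* if all its nontrivial orbits are narrow. Put

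$$\Gamma(H)=\sum_{\text{orbits }O}|O|^{0.9}.$$

Splitting an orbit increases $\Gamma$.

**Lemma B.3.** Every $H$ has a reduced subgroup $H^\circ$ with

$$\operatorname{cost}(H\to H^\circ)+\log[H:H^\circ]\lesssim d\big(\Gamma(H^\circ)-\Gamma(H)\big).$$

*Proof.* On a nontrivial orbit that is not narrow, take a system of $m\ge2$ maximal proper blocks, of size $k$. Pass to the kernel of the primitive action on them. This increases $\Gamma$ by at least $(m-m^{0.9})k^{0.9}\gtrsim mk^{0.9}$.

If the action is not a giant, the cost and the logarithm of the index are $O(dm)$ by Lemma B.2. Otherwise $k>m^{0.8}$, and by (7) both are $O(dm^{5/3})=O(dmk^{0.9})$. Repeat until the group is reduced. ∎

Let $H\ne1$ be reduced, and choose a narrow block system on each nontrivial orbit. Let $\varphi:H\to S_m$ be one of the resulting giant actions, with $m$ largest. Let $U$ be the union of the orbits whose chosen action is equivalent to $\varphi$. Merging corresponding blocks partitions $U$ into blocks $B_1,\dots,B_m$. Put

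$$N=H[U],\qquad K=\ker\varphi,\qquad F=B_{m-1}\cup B_m.$$

Let $Q$ be the group induced on $B_1$ by its setwise stabilizer in $H_{(F)}$. For $T\subseteq B_1$, define $\lambda(T)=\log m+\rho_Q(T)$. Then $\rho_{H_{(F)}}(T)\le\lambda(T)$.

**Lemma B.4** (Structure of a reduced group).

(a) Any three of the blocks are cycled by an element of $H$ supported on them. In particular, $H_{(F)}$ is transitive on $B_1,\dots,B_{m-2}$.

(b) For every $H$-invariant $W\subseteq U$,

$$\log[N:(N\cap K)_{(W)}]\ge(m-2)\big(\lambda(W\cap B_1)-1\big).$$

If $W\ne\emptyset$, the left side equals $\rho_N(W)$.

*Proof.* Choose a prime $p$ with $m^{0.8}<p\le2m^{0.8}$. We first show that $\varphi(N)\supseteq A_m$.

For an orbit $O$ outside $U$, the normal subgroup $\varphi(H_{(O)})$ is trivial or contains $A_m$. Suppose it is trivial. The kernel of the chosen block action of $O$ induces on $O$ a group of order prime to $p$. Its image under $\varphi$ is normal and cannot contain $A_m$, so it is trivial too. Thus $\varphi$ factors through the giant of $O$. By maximality, that giant has degree $m$. For $m>6$, all automorphisms of $A_m$ and $S_m$ come from conjugation in $S_m$, so the two actions are equivalent. This contradicts $O\not\subseteq U$.

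So each such $\varphi(H_{(O)})$ contains $A_m$. The intersection of two normal subgroups contains their commutator subgroup, and $A_m$ is perfect. Hence $\varphi(N)\supseteq A_m$.

For any $p$ blocks, take an element of $N$ of $p$-power order that induces a $p$-cycle on them. It acts trivially on every other block, since an orbit of $H$ meets a block in fewer than $p$ points. Take two such elements whose supports share exactly one block. Their commutator is supported on three blocks and cycles them. Conjugating gives (a).

Now let $g\in H_{(F)}$ stabilize $B_j$, where $j\le m-2$. Let $\tau$ be supported on $B_j\cup F$ and cycle these three blocks. Then $g\tau g^{-1}\tau^{-1}$ lies in $N\cap K$, agrees with $g$ on $B_j$, and is trivial outside $B_j\cup F$. Therefore $N\cap K$ induces at least $Q^{m-2}$ on the first $m-2$ blocks. Together with $[N:N\cap K]\ge m!/2\ge(m/e)^{m-2}$, this proves the inequality in (b).

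Finally, a nonempty invariant $W$ meets every block, so $N_{(W)}\le K$. ∎

The next lemma interpolates between two invariant sets. It lets us use only as many nodes as a test needs.

**Lemma B.5** (Interpolation). Let $H$ be a permutation group on $A$, and let $A'\subseteq A$ be invariant. Let $\alpha\in[0,1]$ and $\ell=(1-\alpha)|A'|+\alpha|A|$. There is $S\subseteq A$ with $\ell\le|S|\le\ell+C\Gamma(H^\circ)$ and

$$\rho_H(S)\le(1-\alpha)\rho_H(A')+\alpha\rho_H(A)+Cd\big(\ell+\Gamma(H^\circ)\big).$$

*Proof.* We have $\rho_{H^\circ}\le\rho_H\le\rho_{H^\circ}+\log[H:H^\circ]$. By Lemma B.3, we may assume that $H$ is reduced. Induct on the number of nontrivial orbits. If there are none, take $S=A$.

Otherwise use the notation of Lemma B.4, and obtain $S\setminus U$ by induction from $H^{A\setminus U}$. Let $S\cap U$ consist of $A'\cap U$ and the first $\lceil\alpha m\rceil$ blocks. Put

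$$E=\sum_{O\subseteq U}|O|^{0.9},\qquad\ell_U=(1-\alpha)|A'\cap U|+\alpha|U|.$$

Each orbit $O$ meets a block in at most $|O|^{1/2}$ points. Hence $|B_1|$, $\rho_H(F)$ and $\lambda(B_1)$ are all $O(E)$. In particular, $\ell_U\le|S\cap U|\le\ell_U+O(E)$.

Let $\lambda^+$ agree with $\lambda$, except that $\lambda^+(\emptyset)=0$. Subadditivity and Lemma B.4(a) give

$$\rho_H(S\cap U)\le(1-\alpha)m\lambda^+(A'\cap B_1)+\alpha m\lambda^+(B_1)+O(E).$$

For $X\in\{A',A\}$, Lemma B.4(b) gives

$$m\lambda^+(X\cap B_1)\le\rho_N(X\cap U)+|X\cap U|+O(E).$$

Also $\rho_N(X\cap U)\le\rho_H(X)-\rho_H(X\setminus U)$, since $N$ fixes $X\setminus U$ pointwise. Now use $\rho_H(S)\le\rho_H(S\setminus U)+\rho_H(S\cap U)$. The step adds an error of $\ell_U+O(E)$, and these errors sum to $\ell+O(\Gamma(H))$ over the induction. ∎

### B.4 A bound with an additive term

**Proposition B.6.** For every $G\le S_n$, we have $\operatorname{cost}(G\to1)\lesssim\Phi_d(G)+dn$.

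*Proof.* Give node $i$ the weight $\omega_i=e^{2j}$, where $j\ge0$ is largest with $i\in\operatorname{core}_{jd}(G)$. These weights are constant on $G$-orbits. Since $d|\operatorname{core}_{jd}(G)|\le\Psi_{(j-1)d}(G)$ for $j\ge1$,

$$d\sum_i\omega_i\lesssim dn+\Phi_d(G).$$

For $H\le G$, put $\Gamma_\omega(H)=\sum_O\omega_O|O|^{0.9}$, which is at most $\sum_i\omega_i$. By telescoping, it suffices to find in every nontrivial $H\le G$ a proper subgroup $H'$ with

$$\operatorname{cost}(H\to H')\lesssim\Phi_d(H)-\Phi_d(H')+d\big(\Gamma_\omega(H')-\Gamma_\omega(H)\big).\tag{9}$$

If $H$ is not reduced, Lemma B.3 does this. So let $H$ be reduced, with the notation of Lemma B.4. For each orbit $O\subseteq U$, put $k_O=|O|/m$.

*Choosing the nodes to read.* Let

$$s=\min_{\emptyset\ne T\subseteq B_1}\frac{\lambda(T)}{|T|},\qquad\Delta=\min_{T\subseteq B_1}\big(\lambda(T)-(s-d)|T|\big).$$

Taking $T$ to be a singleton shows that $s\le2\log m$.

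The function $h(T)=\lambda(T)-s|T|$ is submodular, with minimum zero. Let $A\ne\emptyset$ be its largest minimizer, and let $A'$ be the largest set attaining $\Delta$. Both are $Q$-invariant. Submodularity gives $h(A\cap A')\le h(A')$, so $A'\subseteq A$; otherwise $A\cap A'$ would give a value below $\Delta$. Moreover,

$$d|A'|\le\Delta\le\min(d|A|,\log m).$$

Put $\Gamma^\circ=\Gamma((Q^A)^\circ)$. There is a nonempty $S\subseteq A$ with

$$d|S|\lesssim\Delta+d\Gamma^\circ,\qquad\lambda(S)\le(s+Cd)|S|.\tag{10}$$

If $|A|\le\Delta/d+\Gamma^\circ$, take $S=A$. Otherwise apply Lemma B.5 to $Q^A$, choosing $\alpha$ so that $\ell=\Delta/d+\Gamma^\circ$. Since $\lambda(A)=s|A|$ and $\lambda(A')\le s|A'|+\Delta$, it gives $\lambda(S)\le s\ell+\Delta+O(d\ell)$, as required.

*The descent.* We proceed in three steps.

1. Stabilize the two blocks of $F$, and then fix their points one at a time. By (7), this costs $O(dm^{2/3}+d\sum_Ok_O^{5/3})=O(dm\sum_Ok_O^{0.9})$.
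2. Stabilize each remaining block, using its copy of $S$. By (6) and (10), each costs $O(e^{2s/d}(\Delta+d\Gamma^\circ))$.
3. On each of the $m-2$ copies of $A$, descend into the copy of $(Q^A)^\circ$. By Lemma B.3, each costs $O(d\Gamma^\circ)$.

Call the resulting group $H'$. Then $H'\le K$, and

$$\operatorname{cost}(H\to H')\lesssim e^{2s/d}m\Delta+e^{2s/d}dm\Big(\Gamma^\circ+\sum_{O\subseteq U}k_O^{0.9}\Big).\tag{11}$$

*Paying for the descent.* Let $t$ be the largest nonnegative multiple of $d$ that is at most $s-2d$, or zero if there is none. Then $e^{2t/d}\gtrsim e^{2s/d}$. We claim that every $H$-invariant $W\subseteq U$ satisfies

$$\log[N:(N\cap K)_{(W)}]-t|W|\ge m\Delta/2.\tag{12}$$

Put $T=W\cap B_1$ and apply Lemma B.4(b). If $t=0$ or $T=\emptyset$, the left side is at least $(m-2)(\log m-1)\ge m\Delta/2$. Otherwise it is at least

$$(m-2)\big(\Delta+(s-d)|T|-1\big)-(s-2d)m|T|\ge(m-2)\Delta,$$

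because $d\ge3$ and $s\le2\log m$. This proves (12).

First take $X=\operatorname{core}_t(K)$, which is $H$-invariant because $K$ is normal, and put $W=U\setminus X$. The group $H[X\cup U]$ contains $N\cdot K[X]$, and $N\cap K[X]=(N\cap K)_{(W)}$. So (12) gives $\Psi_t(H)\ge\Psi_t(K)+m\Delta/2$. Hence

$$\Phi_d(H)-\Phi_d(H')\gtrsim e^{2s/d}m\Delta,$$

which pays for the first term of (11).

Next take $X=\operatorname{core}_t(G)$ and $W=U\setminus X$. If $W\ne\emptyset$, then $N\cap G[X]=(N\cap K)_{(W)}$. The same argument would show that $X\cup U$ has a larger value than $X$ in the definition of $\Psi_t(G)$. Thus $U\subseteq X$, and $\omega_i\gtrsim e^{2s/d}$ throughout $U$.

An orbit $O\subseteq U$ contributes $(mk_O)^{0.9}$ to $\Gamma(H)$ and at least $mk_O^{0.9}$ to $\Gamma(H')$. Its contribution therefore at least doubles. By step 3, the total contribution of $U$ to $\Gamma(H')$ is also at least $(m-2)\Gamma^\circ$. So the increase in $d\Gamma_\omega$ pays for the second term of (11). This proves (9). ∎

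We use the proposition through the following consequence. For an $H$-invariant set $X$,

$$\Psi_{4d}(H^X)=0\quad\Longrightarrow\quad\operatorname{cost}(H\to H_{(X)})\lesssim d|X|.\tag{13}$$

Indeed, in this case $\Phi_d(H^X)\lesssim\log|H^X|\le4d|X|$.

### B.5 Removing the additive term

Put $R(b)=R_0(2-b^{-0.1})$, where $R_0$ is a large absolute constant.

**Lemma B.7.** Let $B$ be a block of $H$ that contains no fixed point of $H$, and suppose $\rho_H(B)\le d|B|$. Then $H$ has a proper subgroup $H'\le H_B$ with

$$\operatorname{cost}(H\to H')\le R(|B|)\log[H:H'].$$

*Proof.* Induct on $|B|$, for all groups at once. The case $|B|=1$ follows from (7). Write $\rho=\rho_H$ and $M=(H_B)^B$. A block $B'\subsetneq B$ has $H_{B'}\le H_B$. By induction, we may therefore assume

$$\rho(B')>d|B'|\quad\text{for every block }B'\subsetneq B.\tag{14}$$

Every block of $M$, including every nonempty $M$-invariant set, is a block of $H$.

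*Case 1: $\rho(B)\ge d|B|/2$.* For $M$-invariant $A\subseteq B$, (14) gives

$$\log|M[A]|\le\rho(B)-\rho(B\setminus A)\le d|A|.$$

Thus $\Psi_d(M)=0$. By (6) and (13), descending to $H_B$ and then to $H_{(B)}$ costs $O(d|B|)=O(\rho(B))$, as required.

From now on, assume $\rho(B)<d|B|/2$. Then $M$ is transitive, since otherwise deleting its smallest orbit would contradict (14). Let $B_1,\dots,B_m$ be a system of maximal proper blocks of $M$, of size $k$, and let $P$ be the primitive group induced on them.

The largest minimizer of $\rho(T)-d|T|$ over $T\subseteq B_j$ is invariant under the transitive group $H_{B_j}$. By (14), it is empty. Hence

$$\rho(T)>d|T|\qquad\text{for }\emptyset\ne T\subseteq B_j.\tag{15}$$

*Case 2: $P$ is not a giant, or $k>m^{0.8}$.* For nonempty $J\subseteq[m]$, define $H_J\le H_B$ and $\kappa_J$ as follows.

- If $P$ is not a giant, $H_J$ stabilizes all $m$ blocks and $\kappa_J=0$.
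- If $P$ is a giant, $H_J$ stabilizes each block in $J$ and $\kappa_J=d|J|^{1.1}m^{2/3}$.

For $X\subseteq\bigcup_{j\in J}B_j$, put $I(J,X)=\log[H:(H_J)_{(X)}]$. Call $(J,X)$ *admissible* if $X\ne\emptyset$ and

$$I(J,X)+\kappa_J\le2d|X|.$$

The pair $([m],B)$ is admissible. Choose a smallest $J$ that occurs in an admissible pair. Let $X$ be the largest maximizer of $2d|X|-I(J,X)$. The empty set has value at most zero, so $X$ is nonempty and $(J,X)$ is admissible.

The set $X$ is $H_J$-invariant. Maximality gives $\rho_{H_J}(X)-\rho_{H_J}(X\setminus A)\le2d|A|$ for all $A\subseteq X$, which says that $\Psi_{2d}((H_J)^X)=0$. Each step of

$$H\to H_B\to H_J\to(H_J)_{(X)}$$

now costs $O(d|X|)$. This follows from (6) for the first step, from Lemma B.2 or (7) for the second, and from (13) for the third.

It remains to show that $I(J,X)\gtrsim d|X|$. If $|J|=1$, this follows from (15). Otherwise keep the $\lceil|J|/2\rceil$ blocks that contain the most points of $X$. They form a fraction $\beta\in[1/2,2/3]$ of $J$ and contain at least $\beta|X|$ of these points. The resulting pair is not admissible, and its value of $I$ is no larger. Since $\kappa_J\le2d|X|$,

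$$I(J,X)>2d\beta|X|-\beta^{1.1}\kappa_J\ge2(\beta-\beta^{1.1})\,d|X|\gtrsim d|X|.$$

*Case 3: $P$ is a giant and $k\le m^{0.8}$.* Apply Lemma B.4 to $M$. It gives $(m-2)(\lambda(B_1)-1)\le\log|M|<dmk/2$, and hence

$$\lambda(B_1)\le dk.\tag{16}$$

Put $D=\log[H:H_B]$ and $u=\min(m,\lceil\log m+D/(dk)\rceil)$. Let $S\supseteq F$ be the union of the last $u$ blocks. Then $\rho(S)\le4d|S|$. This is clear if $u=m$, and otherwise follows from

$$\rho(S)\le D+\rho_M(F)+u\lambda(B_1)\le D+4k\log m+udk.$$

By (6), we get $\operatorname{cost}(H\to H_B)\lesssim D+dk\log m$. If $D\ge dk\log m$, take $H'=H_B$.

Otherwise $u\lesssim\log m$. Stabilize each of the $u$ blocks using (7), and call the resulting group $H_1$.

The setwise stabilizer of $S$ in $H_B$ normalizes $H_1$ and is transitive on $S$. To see the transitivity, send one point of $S$ to another using $M$. Then restore $S$ with elements from Lemma B.4(a) supported away from the destination block. It follows that $\operatorname{core}_{4d}(H_1^S)$ is empty or all of $S$. Since $\log|H_1^S|\le4d|S|$, we have $\Psi_{4d}(H_1^S)=0$.

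By (13), we can now fix $S$ pointwise. Since $d<\log m$, the total cost so far is

$$O\big(d(k+m^{2/3})\log m\big)=O(m^{0.9}).$$

The current group fixes $F$ pointwise. By (16), any $B_j$ that it does not stabilize satisfies the hypotheses of the lemma. Apply the induction hypothesis repeatedly, until all $m$ blocks are stabilized.

The final group $H'$ has $\log[H:H']\ge\log(m!/2)\ge m$. The ratio of the total cost to $\log[H:H']$ is therefore at most $R(k)+O(m^{-0.1})$, where the implied constant does not depend on $R_0$. For large $R_0$, this is at most $R(mk)$, because $R(mk)-R(k)\ge R_0m^{-0.08}/2$. ∎

*Proof of Theorem 4.3.* Start with $H=G$, and let $B$ denote the set of points moved by the current group. While $H\ne1$ and $\log|H|\le d|B|$, descend using Lemma B.7. These steps cost at most $2R_0\log|G|$ in total.

If the process stops at $H\ne1$, then $d|B|<\log|H|\le\Phi_d(H)$. Proposition B.6, applied on $B$, finishes the descent at cost $O(\Phi_d(H))$. Both $\log|G|$ and $\Phi_d(H)$ are at most $\Phi_d(G)$. ∎
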